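# Composition for Differential Obliviousness Saturates When Neighboring Executions Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm is differentially oblivious (DO) if its memory accesses are differentially private. Zhou, Shi, Chan, and Maimon showed that a neighbor-preserving version of this notion, NPDO, is closed under feeding one algorithm's output to the next. In their composition theorem, and in the advanced composition theorems that followed, the privacy bound diverges with the number $k$ of algorithms.

We show that the loss stops growing if the algorithms have *overlap*, meaning that their joint distributions of view and output on neighboring inputs share some probability mass. Consider $(\epsilon,0)$-NPDO algorithms on countable spaces with overlap at least $q$, where $\epsilon\le1$ and $q\le1/2$. We prove that advanced composition, with error probability $\delta'$, holds up to constants with $k$ replaced by
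$$\min\left\{k,\ \frac1{\epsilon\sqrt q}+\frac{\ln(3/\delta')}{q}\right\}.$$
The general theorem allows $\delta>0$ and unequal parameters. At overlap zero it gives back basic and advanced composition.

For $q\le1/4$ and $\delta'$ polynomially small in $\epsilon$, the bound is optimal up to a constant factor for every $k$. For fixed $0<q<1/2$, as $\epsilon\to0$ with $\ln(1/\epsilon)\ll\ln(1/\delta')\ll1/\epsilon$, we also find the leading constant. The worst loss over pipelines of all lengths is
$$(1+o(1))\sqrt{2\big(2+\sqrt{2/q}\big)\,\epsilon\ln(1/\delta')}.$$

## 1 Introduction

Chan, Chung, Maggs, and Shi [CCMS19] introduced differential obliviousness as a cheaper alternative to hiding access patterns completely. It asks that the access pattern, called the *view*, be $(\epsilon,\delta)$-differentially private. This does not suffice for building pipelines, because a DO algorithm can turn neighboring inputs into distant outputs. Zhou, Shi, Chan, and Maimon [ZSCM23] resolved the difficulty with the following notion. Here $\mathsf{Exec}^{\mathsf M}(x)$ is the pair (view, output) in a random run of $\mathsf M$ on $x$.

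**Definition 1.1** (NPDO [ZSCM23]). An algorithm $\mathsf M$ is $(\epsilon,\delta)$-NPDO if, for all inputs $x\sim x'$ and all sets $S$ of (view, output) pairs,
$$\Pr[\mathsf{Exec}^{\mathsf M}(x)\in S]\le e^\epsilon\Pr[\mathsf{Exec}^{\mathsf M}(x')\in\mathcal N(S)]+\delta,$$
where $\mathcal N(S)=\{(v,y'):(v,y)\in S\text{ for some }y\sim y'\}$.

The following is known about composing such algorithms.

- The main theorem of [ZSCM23] states that the parameters add, provided the intermediate spaces are countable. Thus $k$ algorithms cost $(k\epsilon,k\delta)$.
- Zhou, Zhao, Chan, and Shi [ZZCS24] proved advanced composition theorems. These give the loss $O(\epsilon\sqrt{k\log(1/\delta')}+k\epsilon^2)$ familiar from differential privacy [DRV10].
- Chan and Xue [CX25] showed that one pair of witnesses for NPDO is optimal for all divergences satisfying data processing. Chan [Cha26] extended this to closed relations on Polish spaces. Chan, Shi, Zhao, and Zhou [CSZZ26] treated interactive pipelines.

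**Known bounds diverge with the length of the pipeline.** These composition theorems charge each algorithm its full privacy cost. Given only $(\epsilon,\delta)$, this is unavoidable: algorithms that output their input unchanged reproduce ordinary composition of private mechanisms, where the bounds are tight [KOV15].

**Randomized outputs should help.** One motivation for NPDO was to accommodate randomized outputs. Suppose that each algorithm occasionally adds a dummy record. Later views then reflect the accumulated dummies as well as the original input, and should reveal less about that input. However, one such step is far from private: with high probability, its output still determines which of two neighboring inputs was used. This leads to the question we study.

> *How little randomness in the hidden outputs is enough to keep the total privacy loss bounded, and what is the bound?*

### 1.1 Main Contribution: A Composition Theorem That Saturates

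**Overlap.** We use one additional number, which is defined for every algorithm.

**Definition 1.2** (Overlap). Let $d_{\rm TV}$ denote total variation distance. The overlap of $\mathsf M$ is
$$\mathrm{ov}(\mathsf M)=1-\sup_{x\sim x'}d_{\rm TV}\big(\mathsf{Exec}^{\mathsf M}(x),\mathsf{Exec}^{\mathsf M}(x')\big).$$
We call $\mathsf M$ *$(\epsilon,\delta,q)$-NPDO* if it is $(\epsilon,\delta)$-NPDO and $0\le q\le\max\{0,\mathrm{ov}(\mathsf M)-2\delta\}$.

Every $(\epsilon,\delta)$-NPDO algorithm is $(\epsilon,\delta,0)$-NPDO. For equal parameters, our result reads as follows.

**Theorem 1.3** (Saturating composition). *Let $0<\epsilon\le1$, $0\le\delta<1$, $0\le q\le1/2$, and $L\ge1$. Let $\mathsf M_1,\dots,\mathsf M_k$ be $(\epsilon,\delta,q)$-NPDO, with countable spaces and reflexive, symmetric neighboring relations. Put*
$$K=\min\Big\{k,\ \frac1{\epsilon\sqrt q}+\frac Lq\Big\},\qquad \mathcal E=\min\big\{K\epsilon,\ \epsilon\sqrt{KL}+K\epsilon^2\big\},$$
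*with $K=k$ if $q=0$. The following hold, with absolute implied constants.*

1. *The pipeline $\mathsf M_k\circ\dots\circ\mathsf M_1$ is $\big(O(\mathcal E),\ O(K\delta)+3e^{-L}\big)$-NPDO.*
2. *Suppose that $q>0$ and that $\sigma:=(2+\sqrt{2/q})\,\epsilon$ satisfies $\sigma L\le1$. Then, for every $k$, the pipeline is*
$$\Big(\sqrt{2\sigma L}+O(\sigma L),\ \ \frac{2\delta}{\epsilon\sqrt q}+3e^{-L}\Big)\text{-NPDO}.$$

For any $q>0$, both parameters are therefore bounded independently of $k$. For constant $q$ and a target loss $\epsilon'\le1$, a budget of order $\epsilon'^2/L$ per algorithm supports a pipeline of any length. Advanced composition requires a budget of order $\epsilon'/\sqrt{kL}$.

The general statement is Theorem 3.1, which contains the composition theorem of [ZSCM23] for countable spaces. The gain requires positive overlap. In particular, there is no gain if the outputs are deterministic and differ on some pair of neighbors.

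**Proof idea.** NPDO provides a matching that keeps two executions neighboring. Overlap provides a second matching, which sometimes makes them identical but may otherwise separate them. In general no single matching does both. We follow the first matching throughout and use the overlap to change weights. The execution on $x'$ is represented as a weighted mixture of two states: the state of the execution on $x$, and a neighbor of it. Each stage moves a little weight from the second state to the first, and is charged only for the weight that remains.

**Related techniques.** The closest length-independent bound that we know is for the Reorder-Slice-Compute paradigm of Cohen, Lyu, Nelson, Sarlós, and Stemmer [CLN+23]. There, geometrically distributed slice sizes allow two executions of one particular scheme to synchronize.

The idea of paying off a discrepancy gradually comes from privacy amplification by iteration [FMTT18] and shifted composition [AC23]. Those arguments interpolate between two states, which an arbitrary discrete relation does not permit. Amplification by uniform mixing [BBGG19] assumes a condition on all pairs of inputs, whereas overlap concerns neighbors only. Couplings that turn local overlap into total variation convergence go back to Mineka [Min73]; see Münch and Salez [MS22] for non-negatively curved chains. These mixing results concern the final state, while we must control a view that leaks at every step.

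### 1.2 Additional Result: Matching Lower Bounds

Both parts of Theorem 1.3 are tight in the following ranges, even if only DO is required of the pipeline.

**Theorem 1.4** (Optimal order). *Let $0<\epsilon\le1$, $0<q\le1/4$, and $L\ge2048+4\ln(1/\epsilon)$. There is an $(\epsilon,0,q)$-NPDO algorithm with the following property. For every $k$, if its $k$-fold composition is $(\epsilon',3e^{-L})$-DO, then $\epsilon'=\Omega(\mathcal E)$, with an absolute implied constant.*

**Theorem 1.5** (Optimal leading constant). *Fix $q\in(0,1/2)$ and $\zeta\in(0,1)$. Let $\epsilon\to0$, and let $L=L(\epsilon)$ satisfy $L/\ln(1/\epsilon)\to\infty$ and $\epsilon L\to0$. For all sufficiently small $\epsilon$, some pipeline of $(\epsilon,0,q)$-NPDO algorithms is not $\big((1-\zeta)\sqrt{2\sigma L},\,3e^{-L}\big)$-DO.*

## 2 Model and Preliminaries

### 2.1 Model of Computation

We identify an algorithm with the map that sends an input to the distribution of its (view, output) pair. The adversary sees only the view. All spaces are finite or countably infinite, and all neighboring relations are reflexive and symmetric. Two (view, output) pairs are neighbors if their views are equal and their outputs are neighbors.

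In a pipeline, $\mathsf M_i$ runs with fresh coins on the output of $\mathsf M_{i-1}$. The input relation of $\mathsf M_i$ is the output relation of $\mathsf M_{i-1}$. The pipeline's view is $(v_1,\dots,v_k)$, and its output is that of $\mathsf M_k$. The algorithm $\mathsf M_i$ may be selected as a function of $v_1,\dots,v_{i-1}$, provided that its parameters $(\epsilon_i,\delta_i,q_i)$ are fixed in advance.

NPDO implies DO, and DO is the same as NPDO for the output relation in which all pairs are neighbors. Our theorems therefore also cover a last algorithm that is only DO, with a DO conclusion.

### 2.2 Preliminaries

**Matchings.** We use the following result.

**Lemma 2.1** ([ZSCM23, Lemma 4.1]; see also [BEH+17]). *Let $P,Q$ be distributions on a countable set $\Omega$ with a symmetric relation. Suppose that $P(S)\le e^\epsilon Q(\mathcal N(S))+\delta$ for all $S$, where $\mathcal N(S)$ is the set of neighbors of $S$. Then some non-negative matrix $w$, supported on neighboring pairs, has row sums at most $P$, column sums at most $e^\epsilon Q$, and total mass $|w|\ge1-\delta$.*

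**Group privacy.** If an algorithm is $(\epsilon',\delta')$-DO and $y,y'$ are joined by a path of $d$ neighboring steps, then every event $E$ about the view satisfies
$$\Pr\nolimits_y[E]\le e^{d\epsilon'}\big(\Pr\nolimits_{y'}[E]+d\delta'\big).\tag{1}$$

**Mathematical tools.** Write $x_+=\max\{x,0\}$. The function $\psi(x)=(e^x-1-x)/x^2$, with $\psi(0)=1/2$, is increasing on $\mathbb R$. It satisfies $\psi(x)\le e^x/2$ for $x\ge0$, and $\psi(x)\le\frac1{2(1-x/3)}$ for $0\le x<3$. Ville's inequality says that a non-negative supermartingale started at $1$ ever reaches $e^L$ with probability at most $e^{-L}$.

## 3 A Composition Framework with Overlap

### 3.1 Warmup and Its Limitations

Suppose that one coupling kept neighboring executions neighboring and also made them identical with probability $q$ at each stage. They would then merge within $\lceil L/q\rceil$ stages, except with probability $e^{-L}$, and later stages would be free. The next example shows that overlap need not provide such a coupling.

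**Example 1** (Buffers with cover traffic). The state is a vector $y\in\mathbb N^n$ of buffer loads, counting real and dummy messages alike. Let $y\sim y'$ if $\|y-y'\|_1\le1$. A round has three steps.

1. Run an $(\epsilon,\delta)$-DO routine whose view depends only on the loads and which leaves them unchanged.
2. Each buffer forwards as many messages as possible, up to a public limit, to a public successor.
3. Each buffer independently receives a dummy with probability $p\le1/2$.

We assume that steps 2 and 3 add nothing to the view. Step 2 is deterministic and maps neighbors to neighbors. Fixing the coins of step 3 then shows that a round is $(\epsilon,\delta)$-NPDO.

On neighboring inputs, the view distributions share mass at least $e^{-\epsilon}(1-\delta)$, and the output distributions share mass at least $p$. View and output are independent given the input, so the overlap is at least $pe^{-\epsilon}(1-\delta)$.

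Now let $y'$ have one more message than $y$. The total output loads differ by exactly one in expectation. Under any coupling that always keeps the outputs neighboring, the totals must therefore differ by one almost surely. Such executions never merge.

### 3.2 Main Composition Theorem

The parameter $\tau$ below is chosen in the analysis and does not affect the algorithms.

**Theorem 3.1** (Main composition theorem). *In the model of Section 2.1, let $\mathsf M_i$ be $(\epsilon_i,\delta_i,q_i)$-NPDO with $\delta_i<1$, for $i=1,\dots,k$. Choose $\tau\ge0$ and $L>0$, and put*
$$\theta=1-e^{-\tau},\qquad b=\tau+\max_i\epsilon_i,\qquad \nu_i=\epsilon_i^2+(1+e^{\epsilon_i})\,q_i\,\tau(\tau+2\epsilon_i).$$
*Let $\Gamma=\big((1-e^{-2\tau})^{-1/2}+\sqrt L\big)^2$, with $\Gamma=\infty$ if $\tau=0$, and let*
$$V=\max\Big\{\sum_is_i\nu_i\ :\ 1\ge s_1\ge\dots\ge s_k\ge0,\ \ \sum_is_iq_i\le\Gamma\Big\}.$$
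*Then $\mathsf M_k\circ\dots\circ\mathsf M_1$ is $(\epsilon^*,\delta^*)$-NPDO, where*
$$\epsilon^*=\min\Big\{\sum_i(\epsilon_i+\tau),\ \ \sqrt{2VL}+e^bV+\frac{bL}3\Big\},$$
$$\delta^*=3e^{-L}+\sum_{i=1}^k\delta_i\prod_{j<i}(1-\delta_j)(1-\theta q_j).$$

The proof is in Section 4.

### 3.3 The Theorem in Action

**Earlier composition theorems.** Taking $\tau=0$ gives $V=\sum_i\epsilon_i^2$, which is advanced composition in Bernstein form. Letting also $L\to\infty$ gives $\big(\sum_i\epsilon_i,\ 1-\prod_i(1-\delta_i)\big)$-NPDO. For countable spaces, this implies both parts of [ZSCM23, Theorem 3.6]. The proof does not use reflexivity when $\tau=0$.

**Equal parameters.** Here all the $\nu_i$ have a common value $\nu$.

*Proof of Theorem 1.3.* Suppose first that $K=k$, and take $\tau=0$. Then $\delta^*\le k\delta+3e^{-L}$ and
$$\epsilon^*\le\min\{k\epsilon,\ \epsilon\sqrt{2kL}+ek\epsilon^2+\epsilon L/3\}.$$
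If $L\le k$, then $\epsilon L\le\epsilon\sqrt{kL}$. If $L>k$, then $\mathcal E=k\epsilon$. In both cases $\epsilon^*=O(\mathcal E)$.

For the remaining claims $q>0$, and we take $\tau=\min\{1,\epsilon/\sqrt{2q}\}$, so that $\tau\ge\epsilon$. We use
$$V\le\frac{\nu\Gamma}q,\qquad \delta^*\le3e^{-L}+\frac\delta{\theta q},\qquad \frac1{1-e^{-2\tau}}\le1+\frac1{2\tau}.\tag{2}$$

Suppose that $K<k$. Since $q\tau^2\le\epsilon^2/2$, we have $\nu\le7\epsilon^2$. Also,
$$\frac1{\tau q}\le\frac1q+\frac{\sqrt2}{\epsilon\sqrt q}\le\sqrt2K.$$
Together with $\theta\ge\tau/2$ and $L/q\le K$, this gives $V=O(K\epsilon^2)$ and $\delta^*\le3e^{-L}+O(K\delta)$. Moreover $b\le2\tau\le2$, and $bL\le\sqrt2\epsilon L/\sqrt q\le\epsilon\sqrt{2KL}$. Hence $\epsilon^*=O(\epsilon\sqrt{KL}+K\epsilon^2)$. This is also $O(K\epsilon)$ because $K\ge L$, which proves part 1.

In part 2 we have $\tau=\epsilon/\sqrt{2q}\le1/2$ and $\sigma=2\tau+2\epsilon=2b$. Since $\epsilon^2=2q\tau^2$,
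$$\nu\le e^\epsilon\big(\epsilon^2+2q\tau(\tau+2\epsilon)\big)=2q\tau\sigma e^\epsilon.$$
By (2),
$$2\tau\Gamma\le\big(\sqrt{1+2\tau}+\sqrt{2\tau L}\big)^2\le\big(1+2\sqrt{\sigma L}\big)^2.$$
Therefore $V\le e^\epsilon\sigma(1+2\sqrt{\sigma L})^2$, and $\epsilon^*\le\sqrt{2\sigma L}+O(\sigma L)$. Finally, $\theta q\ge\frac34\tau q\ge\frac12\epsilon\sqrt q$, which gives the claimed $\delta^*$. ∎

**Example 1, continued.** For $\epsilon\le1$ and $\delta\le p/20$, we may take $q=p/4$. Any number of rounds then obeys, up to constants, the advanced composition bound for $1/(\epsilon\sqrt p)+L/p$ rounds. No real message is altered or dropped.

**Example 2** (Occasional randomization). Let all $\epsilon_i=\epsilon\le1$. Suppose that $q_i=q>0$ when $B$ divides $i$, and $q_i=0$ otherwise. Monotonicity of the $s_i$ gives $\sum_is_i\le B+B\Gamma/q$. For any $\tau>0$, it follows that
$$V\le B\epsilon^2(1+\Gamma/q)+4\tau(\tau+2\epsilon)\Gamma,$$
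which again does not depend on $k$.

## 4 Proof of Main Composition Theorem

The following lemma puts the two hypotheses on one probability space.

**Lemma 4.1** (Matching with overlap). *Let $\mathsf M$ be $(\epsilon,\delta,q)$-NPDO with $\delta<1$. Let $P,Q$ be the laws of $\mathsf{Exec}^{\mathsf M}(x)$ and $\mathsf{Exec}^{\mathsf M}(x')$, where $x\sim x'$. There are jointly distributed random variables*
$$z\sim z',\qquad r\in[e^{-\epsilon},e^\epsilon],\qquad \ell,m\in[0,1],$$
*with $\mathbb Er=1$ and $\mathbb E\ell=q$, such that every $[0,1]$-valued function $f$ of (view, output) pairs satisfies:*

- *(a) $(1-\delta)\,\mathbb E[f(z)]\le\mathbb E_Pf$;*
- *(b) $(1-\delta)\,\mathbb E[rf(z')]\le\mathbb E_Qf$;*
- *(c) $\mathbb E[\ell f(z)]=\mathbb E[rmf(z')]$.*

**Interpretation.** The pair $(z,z')$ is a random edge of a matching, and $r$ is a likelihood ratio. Parts (a) and (b) describe a two-sided witness of the kind studied in [ZZCS24, CX25, Cha26], and we claim no novelty for them. Part (c) says that removing weight $rm$ from the right endpoint and adding weight $\ell$ to the left endpoint changes no expectation.

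We first derive the theorem, and then prove the lemma.

*Proof of Theorem 3.1.* Fix $x\sim x'$ and a set $S$ of (view, output) pairs of the pipeline.

**Step 1: The weighted process.** A *configuration* at time $i$ is a tuple $(v_1,\dots,v_i,y_i)$ of the views so far and the current output. We construct configurations $\omega_i,\omega_i'$ with equal views and neighboring outputs, starting from $\omega_0=x$ and $\omega'_0=x'$.

Given the past, apply Lemma 4.1 to $\mathsf M_i$ and the two current outputs, and draw $(z_i,z_i',r_i,\ell_i,m_i)$. Append $z_i$ and $z_i'$ to the common earlier views to obtain $\omega_i$ and $\omega_i'$. Write $\mathbb E_{i-1}$ for expectation conditional on the first $i-1$ draws.

Starting from $U_0=\Pi_0=1$ and $A_0=0$, define
$$U_i=U_{i-1}r_i(1-\theta m_i),\qquad A_i=A_{i-1}+\theta\ell_iU_{i-1},\qquad \Pi_i=\Pi_{i-1}(1-\theta\ell_i).$$
Put $Z_i=A_i+U_i$. One should think of $A_i$ as the weight on $\omega_i$, and of $U_i$ as the weight on $\omega_i'$.

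**Step 2: Reduction to a lower tail.** We claim that, for every $t\ge0$,
$$\begin{aligned}&\Pr[\mathsf{Exec}(x)\in S]-e^t\Pr[\mathsf{Exec}(x')\in\mathcal N(S)]\\&\qquad\le\Pr\Big[\min_{0\le n\le k}Z_n<e^{-t}\Big]+\sum_{i=1}^k\delta_i\prod_{j<i}(1-\delta_j)(1-\theta q_j).\end{aligned}\tag{3}$$

Let $h_i(\omega)$ be the probability that the pipeline, resumed from $\omega$ at time $i$, ends in $S$. Define $g_i(\omega)$ in the same way for $\mathcal N(S)$. Reflexivity gives $h_i\le g_i$. Since $\omega_k\sim\omega'_k$, we also have $h_k(\omega_k)\le g_k(\omega_k')$.

By (a), the true transition from $\omega_{i-1}$ is a mixture that gives weight $1-\delta_i$ to the conditional law of $\omega_i$. Hence, for some $\gamma_i\in[0,1]$ determined by the past,
$$h_{i-1}(\omega_{i-1})=\delta_i\gamma_i+(1-\delta_i)\,\mathbb E_{i-1}h_i(\omega_i).\tag{4}$$
By (b), and then (c) with $f(z)=g_i(v_1,\dots,v_{i-1},z)$,
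$$\begin{aligned}g_{i-1}(\omega_{i-1}')&\ge(1-\delta_i)\,\mathbb E_{i-1}[r_ig_i(\omega_i')]\\&=(1-\delta_i)\,\mathbb E_{i-1}\big[r_i(1-\theta m_i)g_i(\omega_i')+\theta\ell_ig_i(\omega_i)\big].\end{aligned}$$
Put $\Phi_i=A_ih_i(\omega_i)+U_ig_i(\omega_i')$. The last two displays and $g_i\ge h_i$ give
$$\Phi_{i-1}\ge\delta_i\gamma_iA_{i-1}+(1-\delta_i)\,\mathbb E_{i-1}\Phi_i.\tag{5}$$

Let $d_i=\prod_{j\le i}(1-\delta_j)$. We have $\Phi_0=g_0(x')$ and $\Phi_k\ge Z_kh_k(\omega_k)$. Iterating (4) and (5) yields
$$h_0(x)=\sum_id_{i-1}\delta_i\,\mathbb E\gamma_i+d_k\,\mathbb Eh_k(\omega_k),$$
$$g_0(x')\ge\sum_id_{i-1}\delta_i\,\mathbb E[\gamma_iA_{i-1}]+d_k\,\mathbb E[Z_kh_k(\omega_k)].$$
Therefore
$$h_0(x)-e^tg_0(x')\le\mathbb E\Big[\sum_id_{i-1}\delta_i(1-e^tA_{i-1})_++d_k(1-e^tZ_k)_+\Big].\tag{6}$$

The expression in brackets is always at most $1$, since $\sum_id_{i-1}\delta_i+d_k=1$. Now suppose that $Z_n\ge e^{-t}$ for all $n$. Then its last term vanishes. Moreover, the identity
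$$A_i=(1-\theta\ell_i)A_{i-1}+\theta\ell_iZ_{i-1}$$
shows by induction that $e^tA_i\ge1-\Pi_i$. On this event the bracket is thus at most $\sum_id_{i-1}\delta_i\Pi_{i-1}$. Since $\mathbb E\Pi_{i-1}=\prod_{j<i}(1-\theta q_j)$, inequality (3) follows from (6).

It remains to show that $\min_nZ_n\ge e^{-\epsilon^*}$, except with probability $3e^{-L}$.

**Step 3: A discounted sum of losses.** Define
$$u_i=\ln\frac{r_i(1-\theta m_i)}{1-\theta\ell_i},\qquad \xi_i=-(1-\theta\ell_i)u_i,\qquad R_i=e^{u_1+\dots+u_i}=\frac{U_i}{\Pi_i}.$$
Then
$$Z_n=\sum_{i\le n}(\Pi_{i-1}-\Pi_i)R_{i-1}+\Pi_nR_n$$
is a convex combination of $R_0,\dots,R_n$. Its total weight on $R_j,\dots,R_n$ is $\Pi_j$. By concavity of the logarithm,
$$-\ln Z_n\le-\sum_{j\le n}\Pi_ju_j=\sum_{j\le n}\Pi_{j-1}\xi_j=:X_n.\tag{7}$$

For $x\in[0,1]$, convexity gives $0\le-\ln(1-\theta x)\le\tau x$. Hence
$$|u_i|\le\epsilon_i+\tau\max\{\ell_i,m_i\}\le b.\tag{8}$$
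In particular, $X_n\le\sum_i(\epsilon_i+\tau)$ always. This proves the first bound in $\epsilon^*$.

Part (c) with $f=1$ gives $\mathbb E_{i-1}[r_im_i]=q_i$, so $\mathbb E_{i-1}m_i\le e^{\epsilon_i}q_i$. Squaring (8), we obtain
$$\mathbb E_{i-1}\xi_i^2\le\mathbb E_{i-1}u_i^2\le\epsilon_i^2+\tau(\tau+2\epsilon_i)\,\mathbb E_{i-1}[\ell_i+m_i]\le\nu_i.$$
Both $r_i(1-\theta m_i)$ and $1-\theta\ell_i$ have conditional mean $1-\theta q_i$. Thus $\mathbb E_{i-1}[(1-\theta\ell_i)(e^{u_i}-1)]=0$, and
$$\mathbb E_{i-1}\xi_i=\mathbb E_{i-1}\big[(1-\theta\ell_i)(e^{u_i}-1-u_i)\big]\le\psi(b)\nu_i.$$

We continue as in the proof of Freedman's inequality [Fre75]. Since $\xi_i\le b$, every $\lambda>0$ satisfies
$$\mathbb E_{i-1}e^{\lambda\Pi_{i-1}\xi_i}\le\exp\big(\lambda\psi(b)\Pi_{i-1}\nu_i+\lambda^2\psi(\lambda b)\Pi_{i-1}^2\nu_i\big).$$
Fix $\lambda$. By Ville's inequality, except with probability $e^{-L}$,
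$$\max_nX_n\le\frac L\lambda+\psi(b)\sum_{i=1}^k\Pi_{i-1}\nu_i+\lambda\psi(\lambda b)\sum_{i=1}^k\Pi_{i-1}^2\nu_i.\tag{9}$$

**Step 4: Bounding the discounted sums.** Let $(s_i)$ be either $(\Pi_{i-1}^2)$ or $(\Pi_{i-1}/2)$. Each sequence is non-increasing and $[0,1]$-valued, and $s_i$ is determined before draw $i$. We claim that $\sum_is_iq_i\le\Gamma$, except with probability $e^{-L}$. This is trivial if $\tau=0$.

For $\tau>0$, let $H=1/(1-e^{-2\tau})=1/(2\theta-\theta^2)$. We have
$$\Pi_{i-1}^2-\Pi_i^2\ge(2\theta-\theta^2)\,\Pi_{i-1}^2\ell_i,\qquad \Pi_{i-1}-\Pi_i=\theta\,\Pi_{i-1}\ell_i.$$
Telescoping shows that $\sum_is_i\ell_i\le H$ for both sequences.

For $\eta>0$ and $x\in[0,1]$, we have $e^{-\eta x}\le1-\frac\eta{1+\eta}x$. Therefore $\mathbb E_{i-1}e^{-\eta s_i\ell_i}\le\exp(-\frac\eta{1+\eta}s_iq_i)$, and so
$$\mathbb E\exp\Big(\frac\eta{1+\eta}\sum_is_iq_i-\eta H\Big)\le\mathbb E\exp\sum_i\Big(\frac\eta{1+\eta}s_iq_i-\eta s_i\ell_i\Big)\le1.$$
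By Markov's inequality, $\sum_is_iq_i\le(1+\eta)H+(1+1/\eta)L$, except with probability $e^{-L}$. At $\eta=\sqrt{L/H}$ the right side equals $\Gamma$, which proves the claim.

By the definition of $V$, except with probability $2e^{-L}$ we have both $\sum_i\Pi_{i-1}^2\nu_i\le V$ and $\sum_i\Pi_{i-1}\nu_i\le2V$.

If $V=0$, then every $\nu_i$ is zero and $X_n=0$ almost surely. Otherwise, choose $1/\lambda=b/3+\sqrt{V/(2L)}$ in (9). Except with probability $3e^{-L}$,
$$\max_nX_n\le\frac L\lambda+e^bV+\frac V{2(1/\lambda-b/3)}=\sqrt{2VL}+e^bV+\frac{bL}3.$$
Together with (7) and (3), this proves the theorem. ∎

*Proof of Lemma 4.1.* We first combine two one-sided matchings by a fractional version of the Mendelsohn–Dulmage linking argument [MD58]. Let $\Omega$ be the set of (view, output) pairs.

Lemma 2.1 for $(P,Q)$ gives a matrix $w_1$ with row sums $\rho\le P$, column sums at most $e^\epsilon Q$, and $|w_1|\ge1-\delta$. Apply it also to $(Q,P)$, transpose, and multiply by $e^{-\epsilon}$. The resulting matrix $w_2$ has row sums at most $P$, column sums $\gamma\le e^{-\epsilon}Q$, and $|w_2|\ge e^{-\epsilon}(1-\delta)$.

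Consider the following equations for $\alpha,\beta\in[0,1]^\Omega$:
$$\alpha(a)=\Big(1-\frac{\sum_{a'}\beta(a')w_2(a,a')}{\rho(a)}\Big)_+,\qquad \beta(a')=\Big(1-\frac{\sum_a\alpha(a)w_1(a,a')}{\gamma(a')}\Big)_+.$$
A right side is read as $0$ when its denominator vanishes. Each equation defines an order-reversing map on the complete lattice $[0,1]^\Omega$. Their composition preserves order, so the Knaster–Tarski fixed point theorem gives a solution. Put
$$w(a,a')=\alpha(a)w_1(a,a')+\beta(a')w_2(a,a').$$
The row sum of $w$ at $a$ is
$$\max\Big\{\rho(a),\ \sum_{a'}\beta(a')w_2(a,a')\Big\}\in[\rho(a),P(a)].$$
In the same way, its column sum $c(a')$ lies in $[\gamma(a'),e^\epsilon Q(a')]$.

Let $w'(a,a')=w(a,a')\min\{e^\epsilon,Q(a')/c(a')\}$, leaving zero columns equal to zero. Then $e^{-\epsilon}w\le w'\le e^\epsilon w$. The column sums of $w'$ are $\min\{e^\epsilon c,Q\}$, which lie between $e^\epsilon\gamma$ and $Q$. Hence $|w|\ge1-\delta$ and $|w'|\ge1-\delta$.

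If the two masses differ, replace the heavier matrix by the convex combination of itself and $\min\{w,w'\}$ that equalizes them. This only lowers entries toward those of the other matrix. It therefore preserves the ratio bounds and the upper bounds on the marginals.

Draw $(z,z')$ from $w/|w|$, and set $r=w'(z,z')/w(z,z')$. Then $\mathbb Er=1$. The distributions
$$P'(a)=\Pr[z=a],\qquad Q'(a)=\mathbb E[r\,\mathbf 1\{z'=a\}]$$
satisfy $(1-\delta)P'\le P$ and $(1-\delta)Q'\le Q$. This proves (a) and (b).

These inequalities also give $d_{\rm TV}(P,P')\le\delta$ and $d_{\rm TV}(Q,Q')\le\delta$. So $\min\{P',Q'\}$ has mass at least $\max\{0,\mathrm{ov}(\mathsf M)-2\delta\}\ge q$. Choose a measure $\pi\le\min\{P',Q'\}$ of mass exactly $q$, and set
$$\ell=\pi(z)/P'(z),\qquad m=\pi(z')/Q'(z').$$
Both sides of (c) equal $\sum_a\pi(a)f(a)$, and $\mathbb E\ell=q$. ∎

## 5 Lower Bounds

### 5.1 The Walk Algorithm

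The hard instance is a hidden random walk that is observed through noise. It is a discrete analogue of estimating the initial state of a noisy linear system, whose privacy is studied in [WMTS20].

Inputs and outputs lie in $\frac12\mathbb Z$, and $y\sim y'$ means $y-y'\in\{-1,0,1\}$. Given $\kappa,\phi\in(0,1)$, put $\beta=(1-\kappa)\epsilon$. Let $\mu(y)$ be $\beta y$ clipped to $[-\kappa,\kappa]$.

> **Walk**$(y)$:
>
> - With probability $1-\phi$, *probe*. The view is a random sign with mean $\mu(y)$, and the output is $y$.
> - With probability $\phi$, *move*. The view is $0$, and the output is $y+\chi/2$ for a random sign $\chi$. In the *fair* version $\mathbb E\chi=0$. In the *biased* version $\mathbb E\chi=\mu(y)$.

The three views can be realized by touching one of three fixed memory cells.

**Fact 5.1.** *Both versions are $(\epsilon,0)$-NPDO. The fair version has overlap at least $\phi/2$, and the biased version has overlap at least $\phi(1-\kappa)/2$.*

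*Proof.* On neighboring inputs, match the executions that use the same branch and the same sign. They have equal views and neighboring outputs. Their probabilities differ by a factor of at most $1+\beta/(1-\kappa)\le e^\epsilon$. The outcome $(0,y+\frac12)$ has at least the stated probability under both inputs $y$ and $y+1$. ∎

### 5.2 Proof of Theorem 1.4

Use the fair version with $\kappa=1/2$ and $\phi=2q$. Write $\delta'=3e^{-L}$.

**Choosing a horizon.** The pattern of moves and probes is visible, and its law does not depend on the input. Consider two choices of a horizon $n$ and an event $F$ about the first $n$ stages.

1. Let $n=\min\{k,\lfloor L/(8q)\rfloor\}$, and let $F$ say that there is no move. Then $\Pr[F]\ge e^{-4qn}\ge e^{-L/2}$.
2. Let $n=\min\{k,\lfloor1/(\epsilon\sqrt q)\rfloor\}$, and let $F$ say that there are at most $3qn$ moves. By Markov's inequality, $\Pr[F]\ge1/3\ge e^{-L/2}$.

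Take the choice with the larger $n$, so that $n\ge K/18$. In either case, $F$ implies at least $n/4$ probes and at most $3/(n\epsilon^2)$ moves.

**Short horizons.** Apply DO to the inputs $\pm\frac12$ and the event $v_1=1$. After dividing by $(1-\phi)/2\ge1/4$, we get
$$1+\epsilon/4\le e^{\epsilon'}(1-\epsilon/4)+4\delta'.$$
Since $\delta'\le\epsilon/16$, it follows that $\epsilon'\ge\epsilon/4$. This proves the theorem when $n<2048$. From now on, assume $n\ge2048$.

**A test.** Put
$$d=\Big\lceil\frac{\min\{1,\sqrt{L/n}\}}\epsilon\Big\rceil\le\frac2\epsilon,\qquad J=\frac{n\epsilon^2d^2}{512}\ge\frac{\min\{n,L\}}{512}\ge4.$$
Let $E=F\cap\{v_1+\dots+v_n\ge0\}$.

Start from $-d/2$, and condition on a pattern in $F$. By Hoeffding's maximal inequality, the walk reaches or exceeds $-d/4$ with probability at most $e^{-n\epsilon^2d^2/24}\le e^{-J}$. Given any trajectory that stays below $-d/4$, the probes are independent signs with means at most $-\epsilon d/8$. By Hoeffding's inequality, their sum is non-negative with probability at most $e^{-J}$. Using symmetry for the input $d/2$, we conclude that
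$$\Pr\nolimits_{-d/2}[E\mid F]\le2e^{-J},\qquad \Pr\nolimits_{d/2}[E\mid F]\ge1-2e^{-J}\ge0.96.$$
The assumption on $L$ also gives $d\delta'/\Pr[F]\le(6/\epsilon)e^{-L/2}\le e^{-L/4}$.

**Case 1: $n\epsilon^2\le L$.** By (1), $0.96\le e^{d\epsilon'}(2e^{-J}+e^{-L/4})$. Hence
$$d\epsilon'\ge\tfrac12\min\{J,L/4\}\ge\min\{n,L\}/1024.$$
In this case $d\le2\min\{1,\sqrt{L/n}\}/\epsilon$, so $\epsilon'=\Omega(\min\{n\epsilon,\epsilon\sqrt{nL}\})$. Also $n\epsilon^2\le\epsilon\sqrt{nL}$.

**Case 2: $n\epsilon^2>L$.** Now $d=1$, and DO directly gives $0.96\le2e^{\epsilon'-J}+e^{-L/4}$. Hence $\epsilon'\ge J/2=\Omega(n\epsilon^2)$. Also $n\epsilon^2\ge\epsilon\sqrt{nL}$.

Since $n\ge K/18$, both cases give $\epsilon'=\Omega(\mathcal E)$. ∎

Theorem 1.5 uses the biased version and a weighted test. Its proof is in Appendix A.

## References

[AC23] J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.

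[BBGG19] B. Balle, G. Barthe, M. Gaboardi, and J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. In *NeurIPS*, 2019.

[BEH+17] G. Barthe, T. Espitau, J. Hsu, T. Sato, and P.-Y. Strub. Relational ⋆-liftings for differential privacy. arXiv:1705.00133, 2017.

[CCMS19] T-H. H. Chan, K.-M. Chung, B. M. Maggs, and E. Shi. Foundations of differentially oblivious algorithms. In *SODA*, 2019.

[Cha26] T-H. H. Chan. Universal closest refinement on measurable bipartite relations. arXiv:2604.10274, 2026.

[CLN+23] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. In *STOC*, 2023.

[CSZZ26] T-H. H. Chan, E. Shi, M. Zhao, and M. Zhou. Continual learning with participation privacy: An auditable buffering-aggregation recipe. arXiv:2607.07209, 2026.

[CX25] T-H. H. Chan and Q. Xue. Unraveling universally closest refinements via symmetric density decomposition and Fisher market equilibrium. In *ITCS*, 2025. See also arXiv:2406.17964.

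[DRV10] C. Dwork, G. N. Rothblum, and S. Vadhan. Boosting and differential privacy. In *FOCS*, 2010.

[DZ98] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

[FMTT18] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. In *FOCS*, 2018.

[Fre75] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

[KOV15] P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. In *ICML*, 2015.

[MD58] N. S. Mendelsohn and A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canadian Journal of Mathematics*, 10, 1958.

[Min73] J. Mineka. A criterion for tail events for sums of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 25, 1973.

[MS22] F. Münch and J. Salez. Mixing time and expansion of non-negatively curved Markov chains. arXiv:2206.08294, 2022.

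[WMTS20] L. Wang, I. R. Manchester, J. Trumpf, and G. Shi. Initial-value privacy of linear dynamical systems. arXiv:2008.10193, 2020.

[ZSCM23] M. Zhou, E. Shi, T-H. H. Chan, and S. Maimon. A theory of composition for differential obliviousness. In *EUROCRYPT*, 2023. Statement numbers refer to the full version, Cryptology ePrint 2022/1357.

[ZZCS24] M. Zhou, M. Zhao, T-H. H. Chan, and E. Shi. Advanced composition theorems for differential obliviousness. In *ITCS*, 2024.

## A Deferred Proof of Theorem 1.5

We use the following case of the Gärtner–Ellis theorem [DZ98, Theorem 2.3.6]. Suppose that $L\to\infty$ and that real random variables $W_L$ satisfy $L^{-1}\ln\mathbb Ee^{\lambda LW_L}\to\lambda^2/2$ for every real $\lambda$. Then $L^{-1}\ln\Pr[W_L\ge u]\to-u^2/2$ for every $u>0$. By monotonicity, the same holds for thresholds tending to $u$.

**The pipeline.** Fix a small $\kappa>0$ such that $\phi=2q/(1-\kappa)<1$. By Fact 5.1, the biased Walk is $(\epsilon,0,q)$-NPDO. Fix $T>0$, and compose $k=\lfloor T/\beta\rfloor$ copies. Denote the states by $y_0,\dots,y_k$. Below, $\epsilon\to0$, and implied constants may depend on the fixed parameters.

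**The test statistic.** Let $g=\sqrt\phi/2$, and put
$$f(t)=\frac{e^{-gt}-e^{-gT}}{1-e^{-gT}},\qquad c_i=f(iT/k).$$
Define weights $w_i$ by
$$c_{i-1}=(1-\phi)\beta w_i+(1+\phi\beta/2)\,c_i.\tag{10}$$
Uniformly in $i$, we have $(1-\phi)w_i=-(f'+\phi f/2)(iT/k)+o(1)$. Consequently the numbers $a_i=(1-\phi)w_i^2+\phi c_i^2/4$ are bounded, and
$$\beta\sum_ia_i\ \longrightarrow\ I:=\int_0^T\Big(\frac{(f'+\phi f/2)^2}{1-\phi}+\frac{\phi f^2}4\Big)dt>0.$$

The adversary computes $X=\sum_iw_iv_i$. Since $c_0=1$ and $c_k=0$, we have $X=y_0+\sum_iD_i$, where
$$D_i=w_iv_i+c_i(y_i-y_{i-1})-(c_{i-1}-c_i)y_{i-1}.$$
Put $\Delta=\sqrt{IL/\beta}$ and $\eta=(\epsilon L)^{1/4}=o(1)$. Fix $u>0$, and start from $y_0=-\lfloor u\Delta\rfloor$. Then $\beta|y_0|=O(\eta^2)$.

**The walk stays in the linear range.** Write
$$y_n=y_0+\frac\phi2\sum_{i<n}\mu(y_i)+B_n,$$
where $B_n$ is a martingale with increments of absolute value at most $1$. Since $|\mu(y)|\le\beta|y|$, the discrete Gronwall inequality gives
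$$\max_n|y_n|\le e^{T/2}\big(|y_0|+\max_n|B_n|\big).$$
Thus $\max_n\beta|y_n|>\eta$ requires $\max_n|B_n|=\Omega(\eta/\beta)$. By Azuma's maximal inequality, this has probability at most
$$2e^{-\Omega(\eta^2/\beta)}=2e^{-\Omega(\sqrt{L/\epsilon})}=e^{-\omega(L)},$$
where the last step uses $\epsilon L\to0$.

**The tail of the statistic.** Suppose that $\beta|y_{i-1}|\le\eta$, where $\eta\le\kappa$ for small $\epsilon$. Then $D_i=O(1)$, and (10) shows that its conditional mean is zero. Exactly one of $v_i$ and $y_i-y_{i-1}$ is non-zero, so its conditional variance is $a_i-O(\eta^2)$.

Let $\widetilde D_i=D_i$ when $\beta|y_{i-1}|\le\eta$. Otherwise let $\widetilde D_i$ be $\sqrt{a_i}$ times a fresh fair sign. These are uniformly bounded martingale differences with conditional variances $a_i+o(1)$, uniformly over $i$ and the past. Hence, for $t=o(1)$, the conditional expectation of $e^{t\widetilde D_i}$ is $\exp(t^2(a_i+o(1))/2)$, again uniformly.

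For fixed real $\lambda$, take $t=\lambda L/\Delta=O(\sqrt{\epsilon L})$. Multiplying the conditional estimates gives
$$\ln\mathbb E\exp\Big(\frac{\lambda L}\Delta\sum_i\widetilde D_i\Big)=\Big(\frac{\lambda^2}2+o(1)\Big)L.$$
We have $X=y_0+\sum_i\widetilde D_i$, except with probability $e^{-\omega(L)}$. The Gärtner–Ellis theorem therefore yields
$$\Pr\nolimits_{y_0=-\lfloor u\Delta\rfloor}[X\ge0]=\exp\big(-(u^2/2+o(1))L\big).\tag{11}$$

**Comparing two inputs.** Suppose that the pipeline is $(\epsilon',3e^{-L})$-DO. Fix $0<u<u'<\sqrt2$. The corresponding inputs are at distance $d=(u'-u+o(1))\Delta$. Since $\ln d=O(\ln(1/\epsilon))=o(L)$, the term $3de^{-L}$ is negligible compared with the probability (11) at $u'$. By (1),
$$d\epsilon'\ge\Big(\frac{u'^2-u^2}2-o(1)\Big)L,$$
and therefore
$$\epsilon'\ge\Big(\frac{u+u'}2-o(1)\Big)\sqrt{\frac{\beta L}I}.\tag{12}$$

It remains to choose the fixed parameters. As $T\to\infty$,
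$$I\ \longrightarrow\ \frac1{2g}\Big(\frac{(g-\phi/2)^2}{1-\phi}+\frac\phi4\Big)=\frac1{2+2/\sqrt\phi}.$$
As $\kappa\to0$, we have $\beta/\epsilon\to1$ and $2/\sqrt\phi\to\sqrt{2/q}$. So we can fix $\kappa$ small, then $T$ large, and then $u,u'$ close to $\sqrt2$, such that the right side of (12) exceeds $(1-\zeta)\sqrt{2\sigma L}$ for all sufficiently small $\epsilon$. ∎
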